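\documentclass{article}
\usepackage{times,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof: }}{\hfill$\Box$\medskip}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{The Best Mixed Norm for Joint Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A jointly sparse matrix $X$ is commonly recovered from $AX$ by minimizing the sum of the $\ell_q$ norms of its rows. Liu and Ye asked how the best $q$ depends on the distribution of $X$. We answer this question for exact recovery with a Gaussian matrix $A$ and many channels, and we solve the larger problem of finding the best of \emph{all} row norms. For a symmetric distribution with finite moments and no nonzero atom, we compute a measurement ratio $\delta_*$ below which every norm fails. As the number of channels grows, the maximum of two explicit sorted $\ell_1$ norms succeeds above $\delta_*$. For an atomless distribution and few nonzero rows, the optimal cost is $1+\rho^2$ measurements per nonzero row, where $\rho$ is the largest correlation the distribution can have with a Gaussian. An $\ell_q$ norm with $1<q<\infty$ attains $\delta_*$ in exactly one case: $q=2$ with Gaussian entries. We also give the threshold of every such $q$, a test that shows on which side of $q=2$ an improvement lies, and, in the sparse limit, a distribution for which any given exponent is the best.
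\end{abstract}

\section{Introduction}

Mixed norms are the standard convex tool for problems in which several signals or tasks share a support. Given $A\in\R^{m\times d}$ and the measurements $AX$ of a matrix $X\in\R^{d\times k}$ with few nonzero rows, one chooses a norm $N$ on $\R^k$ and solves
\begin{equation}\label{eq:problem}
\min_{\tilde X}\ \sum_{j=1}^d N(\tilde X^j)\quad\text{subject to}\quad A\tilde X=AX,
\end{equation}
where $\tilde X^j$ is the $j$-th row. The choice $N=\ell_q$ gives the $\ell_1/\ell_q$ norm.

Liu and Ye~\cite{LY} made all exponents $q$ practical to use. In their simulations, the best exponent changed when the nonzero entries were drawn from a different distribution. They conjectured that this dependence is real and called for a distribution-specific theory; the question is repeated in~\cite{WLY}. A larger question lies behind it. The $\ell_q$ norms compete with the sparse group Lasso, sorted norms, and norms learned from training data. Which norm is the best for a given distribution, and how much does it gain over $q=2$?

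\subsection{The Model for (\ref{eq:problem})}

We use the simulation model of~\cite{LY} without noise. The matrix $A$ has independent standard normal entries and is shared by all $k$ channels. The first $s$ rows of $X$ have independent entries with law $\nu$, independent of $A$, and the other rows are zero. We let
\[
d\to\infty,\qquad m/d\to\delta\in(0,1),\qquad s/d\to\e\in(0,1),\qquad 1\le k\le d^{O(1)}.
\]
Throughout, $\xi\sim\nu$ has finite moments of all orders and $\E\xi^2=1$. The law $\nu$ is symmetric, except in Sections~\ref{ss:split} and~\ref{ss:mean}.

A norm \emph{succeeds} if $X$ is the unique solution of~\eqref{eq:problem}, and \emph{fails} if $X$ is not a solution. The norm may depend on $\nu$ and on the dimensions, but not on $A$ or $X$. Our proofs use only directional derivatives at $X$, so the results remain true when the rows of $X$ are multiplied by arbitrary positive numbers.

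\subsection{Main Contributions}

The main result is the exact limit of~\eqref{eq:problem} over all norms. Suppose that $\nu$ has no atom except possibly at zero; an atom at zero models supports that overlap only partly. We define a number $\delta_*(\e,\nu)$ by scalar zero finding and prove two statements.

(1) If $\delta<\delta_*$, every norm fails with probability tending to one (Theorem~\ref{th:converse}). No symmetry, smoothness or conditioning of the norm is assumed, and $k$ may be bounded or growing.

(2) If $\delta>\delta_*$ and $k\to\infty$, the maximum of two explicit sorted $\ell_1$ norms succeeds with probability tending to one (Theorem~\ref{th:achieve}).

For atomless $\nu$, put $\rho=1-\frac12\mathcal W_2^2(\nu,\mathcal N(0,1))$, where $\mathcal W_2$ is the Wasserstein distance. Theorem~\ref{th:compare} gives
\begin{equation}\label{eq:sandwich}
\e+\e(1-\e)\rho^2\ \le\ \delta_*\ \le\ \e+\frac{\e(1-\e)\rho^2}{1-\e+\e\rho^2}.
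\end{equation}
The threshold of $q=2$ is $2\e-\e^2$. Thus no norm improves on $q=2$ for Gaussian entries, and some norm improves on it for each of the other laws.

Within the $\ell_q$ family, we find the threshold $\delta_q$ for every $1<q<\infty$, however slowly $k$ grows (Theorem~\ref{th:lq}). Theorem~\ref{th:whichq} compares the exponents and confirms the conjecture of~\cite{LY} in this model. Theorem~\ref{th:mean} treats non-centered laws, such as the uniform law on $[0,1]$, in the sparse limit.

The proof of (1) builds a random null space direction one channel at a time. Given $A$, each of its rows has independent entries. One-dimensional convex comparisons then show that this single direction decreases every norm on average.

\subsection{Related Work}

\emph{Particular exponents.} Error bounds for general $q$ appear in~\cite{LZ}. Support recovery thresholds are known for $q=2$~\cite{OWJ}, and for $q=\infty$ with two tasks~\cite{NW}. An average case analysis for $q=2$ is given in~\cite{ER}, and an empirical comparison of exponents in~\cite{VR}.

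\emph{Sharp thresholds for a given penalty.} For an unstructured Gaussian operator on $\R^{dk}$, the threshold is the statistical dimension of the descent cone~\cite{ALMT}, and the curve $2\e-\e^2$ for long blocks appears in~\cite{DJM}. Our formula for $\delta_q$ is the one that this theory suggests, although the theory does not apply to a shared $A$. For a shared $A$, Dey and Donoho~\cite{DD} identify $2\e-\e^2$ as the limit of $\ell_1/\ell_2$ minimization and go below it with a nonconvex method. Gaussian comparison for matrix variables is studied in~\cite{CGMT}. These works do not optimize over the norm.

\emph{Optimal penalties.} The closest work is that of Celentano and Montanari~\cite{CM}, who use optimal transport to bound the risk of symmetric convex penalties in single-response regression. Hu and Lu~\cite{HL} optimize the sorted $\ell_1$ norm of~\cite{SLOPE} in that setting, and the limiting proximal map that we use appears there. Optimal regularizers for uniform recovery are studied in~\cite{TGV}. To our knowledge, the optimal distribution-specific threshold of~\eqref{eq:problem} was not known.

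\emph{Techniques.} Lemma~\ref{le:kashin} is a form of Kashin's theorem~\cite{Ka}. The iteration in Lemma~\ref{le:split} is orthogonal approximate message passing~\cite{MP,RSF}. We analyze it by Bolthausen's conditioning method~\cite{Bo}, with added noise as in~\cite{BMN}. The use of such iterations to study convex programs comes from~\cite{BM}. We prove the versions that we need.

\subsection{Notation}

The rows, columns and entries of a matrix are $H^j$, $H_l$ and $H_{jl}$. A vector or matrix is identified with its entry at a uniformly random position. Thus $\|\cdot\|_r$ and $\langle\cdot,\cdot\rangle$ are \emph{averages}, as for random variables, and $\dist$ refers to $\|\cdot\|_2$. We write $\bar q=q/(q-1)$ and $x^{(q-1)}=\sgn(x)|x|^{q-1}$, and $[x]_R$ is $x$ clipped to $[-R,R]$. The variable $G$ is standard normal and independent of $\xi$.

We write ``w.h.p.'' for ``with probability tending to one'', and ``most rows'' for ``all but $o_P(d)$ rows''. The directional derivative of the objective of~\eqref{eq:problem}, divided by $d$, is
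\[
D(H)=\frac1d\sum_jN'(X^j;H^j).
\]
The map $h\mapsto N'(x;h)$ is sublinear, and $|N'(x;h)|\le N(h)$.

Let $W^*$ be the decreasing rearrangement of $|W|$ on $(0,1)$. The sorted $\ell_1$ norm with weights $W\ne0$ is $S_W(V)=\int_0^1W^*V^*$. Write $Q\prec W$ if $\E(|Q|-y)_+\le\E(|W|-y)_+$ for all $y\ge0$. By the Hardy--Littlewood--P\'olya theory, $\{Q:Q\prec W\}$ is the dual unit ball of $S_W$~\cite[Chapter~2]{BS}.

We often use the following \emph{column law of large numbers}. Suppose that each column of a $d\times k$ matrix has independent entries, with uniformly bounded moments of each order. Then w.h.p.\ all column averages are within $o(1)$ of their means. This follows from Markov's inequality for a high moment, since $k\le d^{O(1)}$.

\section{The Threshold of the $\ell_1/\ell_q$ Norm}

We first show that approximate certificates and approximate descent directions suffice. We then construct both, and apply the construction to $\ell_q$.

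\subsection{Properties of the Null Space of $A$}

\begin{lemma}\label{le:kashin}
For $0\le\sigma<\delta$ there is a constant $K$ such that w.h.p.:

(a) $\|h\|_2\le K\|h1_{J^c}\|_1$ for all $h\in\ker A$ and all sets $J$ with $|J|\le\sigma d$;

(b) for every $v\in\R^d$ there is $h\in\ker A$ with $\|v-h\|_\infty\le K\dist(v,\ker A)$, and $h$ can be chosen as an odd function of $v$.
\end{lemma}

\begin{proof}
Fix $\sigma<\sigma'<\delta$, and let $|\cdot|$ denote Euclidean length. W.h.p.\ $A$ has operator norm at most $3\sqrt d$. A fixed unit vector $h$ satisfies $\Prob(|Ah|\le4x\sqrt d)\le(Cx)^m$. The unit vectors with at most $\sigma'd$ nonzero entries have an $x$-net of size $2^d(3/x)^{\sigma'd}$. For a small constant $x$, a union bound gives $|Ah|\ge x\sqrt d$ for all of them.

Let $h\in\ker A$, and let $I$ consist of $J$ and the $\lfloor(\sigma'-\sigma)d\rfloor$ largest entries outside $J$. Then
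\[
x\|h1_I\|_2\le3\|h1_{I^c}\|_2\le3(\sigma'-\sigma)^{-1/2}\|h1_{J^c}\|_1,
\]
which proves (a).

The row space of $A$ is distributed as the kernel of a $(d-m)\times d$ Gaussian matrix, so $\|y\|_2\le K\|y\|_1$ on it. By duality,
\[
\min_{h\in\ker A}\|v-h\|_\infty=\max\{\langle v,y\rangle:y\perp\ker A,\ \|y\|_1\le1\}\le K\dist(v,\ker A).
\]
The minimizer of least Euclidean length is odd in $v$.
\end{proof}

\begin{corollary}\label{co:cert}
Assume (a). Let every column of $\hat Y$ be within distance $\eta$ of the row space of $A$, and let $J$ be a set of positions with at most $\sigma d$ in each column. If $c_0>K\eta$ and
\begin{equation}\label{eq:cert}
D(H)\ge\langle\hat Y,H\rangle+c_0\|H1_{J^c}\|_1\quad\text{for all }H,
\end{equation}
then $N$ succeeds.
\end{corollary}

\begin{proof}
Let $AH=0$ and $H\ne0$. Applying (a) to each column gives $H1_{J^c}\ne0$ and $|\langle\hat Y,H\rangle|\le K\eta\|H1_{J^c}\|_1$. Hence $D(H)>0$.
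\end{proof}

\subsection{Constructing Certificates and Descent Directions}\label{ss:split}

\begin{definition}[Balanced Pair]
Let $U(x,g)$ and $V(g)$ be nondecreasing and $1$-Lipschitz in $g$, with $\sup_g|U(x,g)|$ bounded by a polynomial in $|x|$. Write $U=U(\xi,G)$ and $V=V(G)$. The pair is \emph{balanced} if $\E U=\E V=0$, $\E[U\mid\xi]\not\equiv0$, and
\begin{equation}\label{eq:balance}
\e\,\E U(G-U)+(1-\e)\E V(G-V)=0.
\end{equation}
Its \emph{level} is
\[
\alpha=\e\|G-U\|_2^2+(1-\e)\|G-V\|_2^2=1-\e\,\E GU-(1-\e)\E GV\in(0,1).
\]
\end{definition}

Append independent Gaussian rows to $A$ until it is square, and let $\A$ be the $\sigma$-field of all the rows. Let $L$ be the span of the first $\lfloor\alpha d\rfloor$ rows. For large $d$, the space $L$ lies in the row space of $A$ if $\alpha<\delta$, and $L^\perp\subset\ker A$ if $\alpha>\delta$.

\begin{lemma}\label{le:split}
Let $(U,V)$ be balanced and $\eta>0$. There are a constant $R$ and a random matrix $Z\in[-R,R]^{d\times k}$ with the following properties. Put $Y_{jl}=U(X_{jl},Z_{jl})$ for $j\le s$, and $Y_{jl}=V(Z_{jl})$ for $j>s$.

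(i) Given $\A$, the pairs $(X_l,Z_l)$ are independent and identically distributed. They are conditionally symmetric if $\nu$ is symmetric and $U,V$ are odd.

(ii) W.h.p., $\dist(Y_l,L)\le\eta$ and $\dist(Z_l-Y_l,L^\perp)\le\eta$ for all $l$.

(iii) Let $\varphi$ be measurable with polynomial growth, let $\chi$ be continuous, and put $T_{jl}=\varphi(X_{jl})\chi(Z_{jl})-\E\varphi(X_{jl})\,\E\chi([G]_R)$. Then
\[
\frac1d\sum_jT_{j1}\qquad\text{and}\qquad\frac1d\sum_j\big|\E[T_{j1}\mid\A]\big|
\]
tend to zero in probability. If $k\to\infty$, so does $\frac1d\sum_j|\frac1k\sum_lT_{jl}|$.
\end{lemma}

\begin{proof}
A generic coordinate is active with probability $\e$, in which case we put $y(g)=U(\xi,g)$; otherwise we put $y(g)=V(g)$. By~\eqref{eq:balance} and Gaussian integration by parts, $\E y^2=\E Gy=\E y'=1-\alpha$. Let $P$ be the projection onto $L$, and put
\[
F(g)=\frac{y(g)-(1-\alpha)g}{\sqrt{\alpha(1-\alpha)}},\qquad
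\tilde P=\frac{P-\alpha I}{\sqrt{\alpha(1-\alpha)}}.
\]
Since $0\le y'\le1$, we have $\E F^2=1$, $\E F'=0$ and $\E F'^2\le1$. Fix $n$ and $\zeta\in(0,1)$. For each column of $X$, draw independent standard Gaussian vectors $z^0,w^0,\dots,w^n$ and iterate
\[
f^t=\sqrt{1-\zeta^2}\,F(z^t)+\zeta w^t,\qquad z^{t+1}=\tilde Pf^t,
\]
where $F$ acts coordinatewise using that column. The corresponding column of $Z$ will be $[z^n]_R$, so (i) holds.

\emph{Step 1: Gaussian approximation.} Run the iteration for two columns, adding a second one if $k=1$. Call the $f^t$ queries and the $z^{t+1}$ outputs. We claim that the outputs can be coupled, with error $o_P(1)$ in $\|\cdot\|_2$, to jointly Gaussian centered vectors. These have i.i.d.\ coordinates, are independent of $X$ and of all $z^0,w^t$, and have covariances equal to the limiting inner products of the queries. We also claim that all queries are asymptotically orthogonal to all outputs.

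We use induction over the queries. A new query $f$ has limiting norm one. By the law of large numbers, Gaussian integration by parts and $\E F'=0$, it is asymptotically orthogonal to the earlier outputs. Let $\mathcal T$ be the span of the earlier queries and outputs. Their limiting Gram matrix is nonsingular, because each query contains fresh noise. Hence
\[
f=f_\parallel+f_\perp+o_P(1),
\]
where $f_\parallel$ is a combination of earlier queries with deterministic coefficients, $f_\perp$ is the projection of $f$ onto $\mathcal T^\perp$, and $\|f_\perp\|_2$ tends to a constant $v$.

The space $\mathcal T$ is invariant under $P$. Given the past, $P$ is known on $\mathcal T$ and is a uniformly random projection of rank $\alpha d+O(1)$ on $\mathcal T^\perp$. So $\tilde Pf_\perp$ has norm $v+o_P(1)$, has a component $o_P(1)$ along $f_\perp$, and is otherwise rotation invariant in a subspace of bounded codimension. It therefore equals $vg+o_P(1)$ for a standard Gaussian vector $g$ independent of the past. As $\tilde Pf_\parallel$ is the same combination of earlier outputs, both claims follow.

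Given whether a coordinate is active, each limiting query is centered. It follows by the same induction that queries of different columns are asymptotically orthogonal. Hence the Gaussian limits of the two columns are independent.

\emph{Step 2: Convergence.} The limits $c_t$ of $\langle z^t,z^{t+1}\rangle$ satisfy $c_0=0$ and $c_{t+1}=(1-\zeta^2)\Gamma(c_t)$. Here $\Gamma(c)=\E F(G)F(G')$, where $G,G'$ have correlation $c$. By the Hermite expansion, $\Gamma$ is a power series with nonnegative coefficients, with $\Gamma(1)=1$ and $\Gamma'(1)=\E F'^2\le1$. Also $\Gamma(0)>0$, since $\E[U\mid\xi]\not\equiv0$. Thus $\Gamma(c)>c$ on $[0,1)$, and $c_n$ is arbitrarily close to one if $n$ is large and then $\zeta$ is small. We can therefore fix $n,\zeta,R$ so that, for one column, w.h.p.
\[
\Psi:=\|\Delta\|_2+\|(|z^n|-R)_+\|_2\le\eta/2,\qquad\Delta:=\tilde PF(z^n)-z^n.
\]
Direct calculation gives
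\[
P(y(z^n)-z^n)=\alpha P\Delta,\qquad(I-P)y(z^n)=-(1-\alpha)(I-P)\Delta.
\]
Both $y(g)$ and $g-y(g)$ are $1$-Lipschitz, so both distances in (ii) are at most $\Psi$.

\emph{Step 3: All columns.} Given $\A$, the quantity $\Psi$ is a function of $d$ independent inputs, one for each coordinate. Put $b_j=\sup_g|U(X_{jl},g)|+|z_j^0|+\sum_t|w_j^t|$. For a large constant $C$, the event $\Omega=\{\|b\|_4\le C\}$ fails with probability $d^{-\omega(1)}$. If two inputs in $\Omega$ differ in at most $\iota d$ coordinates, the Cauchy--Schwarz inequality and induction on $t$ show that their values of $\Psi$ differ by $O(\iota^{1/4})$.

W.h.p.\ the set $\Omega\cap\{\Psi\le\eta/2\}$ has conditional probability at least $1/2$. By concentration in the Hamming metric~\cite{BLM}, an input is then within distance $\iota d$ of this set, except with exponentially small probability. Taking $\iota$ small gives $\Prob(\Psi>\eta\mid\A)=d^{-\omega(1)}$. A union bound proves (ii).

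\emph{Step 4: Rows.} By Step 1, $\frac1d\sum_jT_{j1}$ and $\frac1d\sum_jT_{j1}T_{j2}$ tend to zero in probability. By uniform integrability, the mean of the latter tends to zero. By (i), this mean is $\frac1d\sum_j\E(\E[T_{j1}\mid\A])^2$. The last assertion of (iii) follows from (i) and Chebyshev's inequality.
\end{proof}

\begin{corollary}\label{co:major}
Let $f$ be odd, continuous and nondecreasing, let $f(G)\prec W$ with $W\ne0$, and let $\Lambda>1$. For most rows $j>s$, we have $f(Z_{j1})\prec\Lambda W$ conditionally on $\A$. If $k\to\infty$, the vector $f(Z^j)$ also satisfies $f(Z^j)\prec\Lambda W$ for most rows $j>s$.
\end{corollary}

\begin{proof}
Only $y\in[0,f(R)]$ matters in the definition of $\prec$. Since $f(R)\le\operatorname{ess\,sup}|W|$, on this interval
\[
\E(\Lambda|W|-y)_+>\E(|W|-y)_+\ge\E(|f([G]_R)|-y)_+.
\]
All functions involved are $1$-Lipschitz in $y$. It suffices to apply (iii) on a finite grid.
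\end{proof}

\subsection{Computing the Threshold by Zero Finding}

Fix $1<q<\infty$. For $c>0$, let $x_c$ be the root of $x+cx^{(q-1)}=G$. This is the equation behind the projection algorithm of~\cite{LY}, with a Gaussian input. Put
\[
u(\xi)=\xi^{(q-1)}/\|\xi\|_q^{q-1},\qquad\gamma=\|u(\xi)\|_2,\qquad\tau_c=\|G-x_c\|_{\bar q}.
\]

\begin{definition}[Auxiliary Function $\phi_q$]
Let $\phi_q(c)=\e\gamma^2\tau_c-(1-\e)\|x_c\|_q$.
\end{definition}

As $c$ grows, $|x_c|$ decreases from $|G|$ to zero. So $\phi_q$ is continuous and strictly increasing, and it has a unique root $c^*$. Define
\[
\delta_q=\e+(1-\e)\E[Gx_{c^*}].
\]

\begin{theorem}\label{th:lq}
Let $k\to\infty$. The norm $\ell_q$ succeeds w.h.p.\ if $\delta>\delta_q$, and fails w.h.p.\ if $\delta<\delta_q$.
\end{theorem}

\begin{proof}
Both $x_c$ and $V=G-x_c=cx_c^{(q-1)}$ are nondecreasing in $G$, and $\E Vx_c=\tau_c\|x_c\|_q$. Define $t>0$ by $\e\gamma^2t^2=(1-\e)\tau_c\|x_c\|_q$. Then $(tu(\xi),V)$ is balanced. Its level $\alpha=\e+(1-\e)\E Gx_c$ is continuous in $c$, and $t-\tau_c$ has the sign of $c^*-c$.

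For $j\le s$, let $\hat u^j=(X^j)^{(q-1)}/\|X^j\|_q^{q-1}$ be the gradient of $\|\cdot\|_q$ at $X^j$, with $\hat u^j=0$ if $X^j=0$. Its entries are at most $k$ in size, and $\|X^j\|_q\ge\|\xi\|_q/2$ except with probability $e^{-\Omega(k)}$. So $\hat u_{jl}-u(X_{jl})$ has bounded moments and tends to zero in $L^2$. By the column law of large numbers, all columns of this difference have norm $o(1)$ w.h.p.

Let $\delta>\delta_q$. Choose $c<c^*$ with $\alpha<\delta$, fix $\tau_c/t<\theta<1$, and apply Lemma~\ref{le:split}. For $j\le s$, put $\hat Y^j=\hat u^j$. For $j>s$, put $\hat Y^j=Y^j/t$ if $\|Y^j/t\|_{\bar q}\le\theta$, and $\hat Y^j=0$ otherwise. By (iii), only $o_P(d)$ rows are set to zero, and their entries are bounded. So all columns of $\hat Y$ are within $\eta/t+o_P(1)$ of the row space. H\"older's inequality gives~\eqref{eq:cert} with $c_0=1-\theta$, where $J$ consists of the first $s$ rows. Since $\e<\delta$, Corollary~\ref{co:cert} applies when $\eta$ is small.

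Let $\delta<\delta_q$. Choose $c>c^*$ with $\alpha>\delta$. Lemmas~\ref{le:kashin}(b) and~\ref{le:split} give $H$ with $AH=0$ and $\|H-(Z-Y)\|_\infty\le K\eta$. By (iii), the average of $\langle\hat u^j,Z^j\rangle$ over $j\le s$ tends to zero, and
\[
D(H)\le-\e\gamma^2t+(1-\e)\|x_c\|_q+K\eta+o_P(1).
\]
The first two terms sum to $(1-\e)\|x_c\|_q(1-\tau_c/t)<0$. Take $\eta$ small.
\end{proof}

\section{The Optimal Norm}\label{s:best}

In this section $\nu$ has no atom except possibly at zero. Put $\beta=\Prob(\xi\ne0)$ and $\rho=S_\xi(G)$. Thus $\rho$ is the largest correlation in a coupling of $\nu$ with $\mathcal N(0,1)$, in agreement with the Introduction.

\subsection{Computing the Optimal Threshold by Zero Finding}

\begin{definition}[Auxiliary Function $V_b$]
For $b\ge0$, let $V_b$ minimize $\frac12\|G-V\|_2^2+bS_\xi(V)$ over functions $V(G)\in L^2$, and let $Q_b=G-V_b$.
\end{definition}

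\begin{lemma}\label{le:V}
The functions $V_b$ and $Q_b$ are odd, nondecreasing and $1$-Lipschitz. Moreover, $Q_b\prec b\xi$ and $\E V_bQ_b=bS_\xi(V_b)$. The map $b\mapsto V_b$ is continuous in $L^2$, and $S_\xi(V_b)$ is nonincreasing.
\end{lemma}

\begin{proof}
By Moreau's decomposition, $Q_b$ is the projection of $G$ onto $\{Q\prec b\xi\}$, and $\E V_bQ_b=bS_\xi(V_b)$. In each of the two minimization problems, replacing a function by the nondecreasing function with the same law cannot increase the objective. By uniqueness, $V_b$ and $Q_b$ are nondecreasing, and by symmetry they are odd. They sum to the identity, so they are $1$-Lipschitz. The last two assertions hold for the proximal map of any continuous norm.
\end{proof}

\begin{definition}[Auxiliary Function $U_a$]
For $a\ge0$, let $r=r(a)$ solve
\begin{equation}\label{eq:r}
(1-\beta)\E(|G|-r)_+=\E[(r-a|\xi|)_+;\,\xi\ne0],
\end{equation}
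with $r=0$ if $\beta=1$. Put $W_a=\max(a|\xi|,r)$ and $M(a)=\E|\xi|W_a$. Let $U_a=\sgn(\xi)W_a$ if $\xi\ne0$, and $U_a=[G]_r$ if $\xi=0$.
\end{definition}

\begin{lemma}\label{le:U}
The function $M$ is continuous and strictly increasing, with $M(a)\ge a$ and $M(0)<\rho$. Moreover, $\E U_a(G-U_a)=-aM(a)$.
\end{lemma}

\begin{proof}
If $\beta=1$, then $U_a=a\xi$ and $M(a)=a$. Let $\beta<1$. The left side of~\eqref{eq:r} is positive and strictly decreasing in $r$. The right side increases from zero to infinity with $r$, and it strictly decreases in $a$ where it is positive. So $r(a)$ is positive, continuous and strictly increasing, and so is $M$. Clearly $M(a)\ge a$.

Put $\bar g=\beta^{-1}\int_0^\beta G^*$. Then $\E(|G|-\bar g)_+\le\beta\bar g$, so $r(0)<\bar g$. Chebyshev's integral inequality on $(0,\beta)$ gives $\rho\ge\bar g\,\E|\xi|>M(0)$. Finally, by~\eqref{eq:r},
\[
\E U_a(G-U_a)=\E[r(r-a|\xi|)_+-W_a^2;\,\xi\ne0]=-aM(a).
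\]
\end{proof}

\begin{definition}[Auxiliary Function $\phi_*$]
Let $\phi_*(b)=M((1-\e)b/\e)-S_\xi(V_b)$.
\end{definition}

By Lemmas~\ref{le:V} and~\ref{le:U}, $\phi_*$ is strictly increasing and has a unique root $b^*>0$. Put $a^*=(1-\e)b^*/\e$. For $a>0$, the pair $(U_a,V_b)$ is balanced exactly when
\begin{equation}\label{eq:ab}
\e\,aM(a)=(1-\e)\,bS_\xi(V_b).
\end{equation}
This holds at $(a^*,b^*)$. We define $\delta_*$ as the level of that pair:
\[
\delta_*=\e\|G-U_{a^*}\|_2^2+(1-\e)\|G-V_{b^*}\|_2^2.
\]

\subsection{Every Norm Fails below $\delta_*$}

The next lemma reduces an arbitrary norm to conditions on one coordinate.

\begin{lemma}\label{le:tensor}
Let $N$ be any norm on $\R^k$. Let $(x_l,v_l)$, $l\le k$, be independent copies of a symmetric pair $(\xi,B)$, with $B$ bounded.

(a) If $B\prec b\xi$, then $\E N(v)\le b\,\E N(x)$.

(b) We have $\E N'(x;v)\le0$ if
\begin{equation}\label{eq:inward}
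\begin{gathered}
\E[\sgn(\xi)B;\,|\xi|>y]\le0\quad\text{for all }y>0,\\
\E[\sgn(\xi)B]+\E[|B|;\,\xi=0]\le0.
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Fix one coordinate at $t$, and average $N$ over independent symmetric values of the others. The result is an even, convex, Lipschitz function of $t$. It therefore has the form
\begin{equation}\label{eq:mixture}
\text{const}+\int_{[0,\infty)}(|t|-y)_+\,\pi(dy)
\end{equation}
for a finite positive measure $\pi$. Replacing $v_l$ by $bx_l$, one coordinate at a time, proves (a).

For (b), sublinearity gives $N'(x;v)\le\sum_lN'(x;v_le_l)$, where $e_l$ is a coordinate vector. The mean of the $l$-th term is the mean derivative of a function~\eqref{eq:mixture} at $\xi$ in the direction $B$. Since $\Prob(|\xi|=y)=0$ for $y>0$, it is an integral against $\pi$ of the quantities in~\eqref{eq:inward}. The second of these corresponds to $y=0$.
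\end{proof}

\begin{theorem}\label{th:converse}
Let $\delta<\delta_*$. For every sequence $1\le k\le d^{O(1)}$,
\[
\inf_N\ \Prob(N\text{ fails})\to1,
\]
where the infimum is over all norms on $\R^k$.
\end{theorem}

\begin{proof}
Normalize $N$ so that $\E N(X^1)=1$. No constant below depends on $N$. By Jensen's inequality, a vector of random signs has mean norm at most $1/\E|\xi|$. By the contraction principle and the Kahane--Khintchine inequality~\cite[Chapter~4]{LT}, every vector $v$ with independent symmetric entries therefore satisfies
\begin{equation}\label{eq:kahane}
\E N(v)^2\le C_0^2\,\E\|v\|_\infty^2.
\end{equation}
In particular, $\E N(X^1)^2\le d^{o(1)}$.

\emph{Step 1: The direction.} Take $b<b^*$ close to $b^*$, and define $a$ by~\eqref{eq:ab}. By continuity, the level of $(U_a,V_b)$ exceeds $\delta$. Put $a_0=(1-\e)b/\e$. Since $\phi_*(b)<0$,
\[
a_0M(a_0)<a_0S_\xi(V_b)=aM(a),
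\]
so $a>a_0$. Fix $b'>b$ with $e_0:=\e a-(1-\e)b'>0$.

Apply Lemma~\ref{le:split} with a small $\eta$. Choose $y_0>0$ with $0<\Prob(|\xi|>y_0)<(\eta/R)^2$. Define a bounded matrix $B$ by the following rule, where $x=X_{jl}$ and $z=Z_{jl}$:
\[
B_{jl}=\begin{cases}
Q_b(z),&j>s,\\
z-[z]_r,&j\le s,\ x=0,\\
z1_{|x|\le y_0}-\sgn(x)\big((r-a|x|)_++\eta\big),&x\ne0.
\end{cases}
\]
The matrix $-aX+B$ differs from $Z-Y$ only by $Z1_{|X|>y_0}+\eta\sgn(X)$. Hence, on an event $\mathcal E$ of probability $1-o(1)$, Lemma~\ref{le:kashin}(b) holds and all columns of $-aX+B$ are within $3\eta$ of $\ker A$.

Whenever that lemma holds and column $l$ is within $3\eta$ of $\ker A$, let $C_l$ be the correction that the lemma supplies. Otherwise put $C_l=0$. Then $\|C\|_\infty\le3K\eta$ always, and
\[
H=-aX+B+C
\]
satisfies $AH=0$ on $\mathcal E$. Given $\A$, each row of $B$ and each row of $C$ has independent symmetric entries.

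\emph{Step 2: The mean derivative.} By sublinearity,
\[
N'(X^j;H^j)\le-aN(X^j)+N'(X^j;B^j)+N(C^j).
\]
For most rows $j>s$, Corollary~\ref{co:major} and Lemma~\ref{le:tensor}(a) give $\E[N(B^j)\mid\A]\le b'$.

For most rows $j\le s$, the conditional law of $(X_{j1},B_{j1})$ satisfies~\eqref{eq:inward}. Indeed, for $y\ge y_0$ the integrand is nonpositive. If $Z_{j1}$ is replaced by an independent $[G]_R$, all the remaining quantities in~\eqref{eq:inward} are at most $-\eta\Prob(|\xi|>y_0)$; for the second line this uses~\eqref{eq:r}. Lemma~\ref{le:split}(iii) transfers this margin to most rows, for the second line and for any finite grid of values of $y$. A fine grid suffices, because $B$ is bounded and the conditional law of $X_{j1}$ is $\nu$, which has no nonzero atom. For these rows, Lemma~\ref{le:tensor}(b) gives $\E[N'(X^j;B^j)\mid\A]\le0$.

By~\eqref{eq:kahane}, each exceptional row contributes $O(1)$. Therefore, for small $\eta$ and large $d$,
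\[
\E D(H)\le-e_0+3C_0K\eta+o(1)\le-e_0/2.
\]
By~\eqref{eq:kahane} and the independence of the rows of $X$, the average $\frac1d\sum_jN(H^j)$ is bounded in $L^2$. So $\E[D(H);\mathcal E]\le-e_0/2+o(1)$. Also $\E\frac1d\sum_jN(H^j)^2\le d^{o(1)}$.

\emph{Step 3: Concentration.} Define
\[
\Phi=\min_{A\tilde H=0}\ \Big\{D(\tilde H)+d^{-1/4}\cdot\frac1d\sum_jN(\tilde H^j)^2\Big\}\le0.
\]
Step 2 gives $\E\Phi\le-e_0/3$ for large $d$. At a minimizer, the vector $n=(N(\tilde H^j))_j$ satisfies $d^{-1/4}\|n\|_2^2\le\|n\|_1$, so $\|n\|_2\le d^{1/4}$. Resampling the row $X^j$ increases $\Phi$ by at most $2n_j/d$. The Efron--Stein inequality~\cite{BLM} gives $\operatorname{Var}(\Phi\mid A)\le4d^{-1/2}$.

Now rotate $\ker A$ by $O\in SO(d)$, and let $t$ be the usual, unnormalized Frobenius norm of $O-I$. The matrix $O\tilde H$ is feasible for the new problem, and
\[
N\big((O\tilde H-\tilde H)^j\big)\le\sum_i|(O-I)_{ji}|\,n_i.
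\]
These numbers form a vector with $\|\cdot\|_2\le td^{1/4}$, so $\Phi$ increases by at most $(3t+t^2)d^{1/4}$. Thus $\E[\Phi\mid A]$ is a $3d^{1/4}$-Lipschitz function of a Haar rotation, in the geodesic metric. Concentration on $SO(d)$~\cite[Chapter~5]{Me} bounds its variance by $O(d^{1/2}/d)$.

Hence $\operatorname{Var}\Phi=O(d^{-1/2})$, and $\Phi<0$ w.h.p. On this event there is a feasible direction with negative derivative, and $N$ fails.
\end{proof}

\subsection{A Norm That Succeeds above $\delta_*$}

\begin{theorem}\label{th:achieve}
Let $\delta>\delta_*$ and $k\to\infty$. Put $W=W_{a^*}$ and $V=V_{b^*}$. For every $\mu<1$ sufficiently close to one, the norm
\begin{equation}\label{eq:best}
N(x)=\max\{S_W(x),\ \mu S_V(x)\}
\end{equation}
succeeds w.h.p.
\end{theorem}

\begin{proof}
Write $U=U_{a^*}$ and $r=r(a^*)$. We first create slack. For $\theta<1$, multiply $V$ and $U1_{\xi=0}$ by $\theta$, and multiply $U1_{\xi\ne0}$ by $\lambda$. Put
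\[
p_1=\e\,\E[U^2;\xi\ne0],\qquad p_0=\e\,\E[U^2;\xi=0]+(1-\e)\E V^2.
\]
Since $(U,V)$ is balanced and $\E[GU;\xi\ne0]=0$, the new pair is balanced when $\lambda^2=\theta+\theta(1-\theta)p_0/p_1$. Thus $\lambda>\theta$. Fix $\theta$ so close to one that the new level is below $\delta$, and let $\theta/\lambda<\mu'<\mu<1$. Apply Lemma~\ref{le:split} to the new pair. We modify $Y/\lambda$ to obtain $\hat Y$.

For most rows $j>s$, Corollary~\ref{co:major} gives $Y^j/\lambda\prec\mu'V$. Keep these rows and set the other rows $j>s$ to zero. As $S_V(h)\ge\E|V|\,\|h\|_1$, every row $j>s$ satisfies
\[
N(h)\ge\langle\hat Y^j,h\rangle+(\mu-\mu')\E|V|\,\|h\|_1.
\]

For $j\le s$, the empirical law of $X^j$ tends to $\nu$ in $\mathcal W_2$. Since $\phi_*(b^*)=0$, we have $S_W(\xi)=M(a^*)=S_V(\xi)>0$. So the first term of~\eqref{eq:best} is strictly the larger at most rows $j\le s$; call these rows regular.

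The norm $S_W$ has weights $w_i=k\int_{(i-1)/k}^{i/k}W^*\ge r$. In a regular row, we obtain a subgradient by giving each nonzero entry its sign times the weight of its rank, and giving the zero entries arbitrary values in $[-r,r]$. Define $\hat Y^j$ in this way, keeping the values of $Y^j/\lambda$ at the zero entries. Those values are at most $\theta r/\lambda$ in size, so
\[
N'(X^j;h)\ge\langle\hat Y^j,h\rangle+(1-\theta/\lambda)\,r\,\|h1_{X^j=0}\|_1.
\]
If $\beta<1$, then $r>0$; if $\beta=1$, these rows have no zero entries. In an irregular row, use the signed rank weights of $\mu S_V$ at the nonzero entries and zero elsewhere. This is again a subgradient.

We have proved~\eqref{eq:cert} with $c_0$ independent of $\eta$, where $J$ consists of the nonzero entries of $X$ and the irregular rows. W.h.p.\ $J$ has at most $(\e\beta+o(1))d$ positions in each column, and $\e\beta\le\delta_*<\delta$.

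It remains to bound the changes. By $\mathcal W_2$ convergence and exchangeability within a row, the variables $(\hat Y_{jl}-Y_{jl}/\lambda)1_{X_{jl}\ne0}$ tend to zero in $L^2$. They have bounded moments and depend only on $X^j$, so the column law of large numbers applies. All other changes are bounded and lie in $o_P(d)$ rows. Hence every column of $\hat Y$ is within $\eta/\lambda+o_P(1)$ of the row space. Corollary~\ref{co:cert} completes the proof.
\end{proof}

\begin{remark}
The norm~\eqref{eq:best} is the maximum over $t\in[0,1]$ of the sorted $\ell_1$ norms with weights $tW^*+(1-t)\mu V^*$. By the minimax theorem, its proximal map reduces to a one-dimensional concave maximization over the proximal maps of~\cite{SLOPE}. It can therefore be used in the accelerated gradient method of~\cite{LY}.
\end{remark}

\section{Performance under Different Distributions}

\subsection{Symmetric Distributions}

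We first compare the exponents with each other. Define
\[
\kappa_q=\gamma^2\|G\|_{\bar q}^2=\frac{\E|\xi|^{2q-2}}{(\E|\xi|^q)^{2/\bar q}}\,\|G\|_{\bar q}^2,\qquad
\vartheta_q=\frac{\E|G|^{2\bar q-2}}{(\E|G|^{\bar q})^2}.
\]

\begin{theorem}\label{th:whichq}
For $1<q<\infty$,
\begin{equation}\label{eq:kappa}
\e+\frac{\e(1-\e)\kappa_q}{1-\e+\e\kappa_q\vartheta_q}\le\delta_q\le\e+\frac{\e(1-\e)\kappa_q}{1-\e+\e\kappa_q}.
\end{equation}
Moreover:

(a) $\delta_2=2\e-\e^2$, and $\delta_q/\e\to1+\kappa_q$ as $\e\to0$.

(b) For every $\e$,
\[
\frac{\partial\delta_q}{\partial q}\Big|_{q=2}=\e(1-\e)^2\big(\E\xi^2\log|\xi|-\E G^2\log|G|\big).
\]

(c) Given $q_0\in(1,\infty)$, put $f=|G|^{\bar q_0}/\E|G|^{\bar q_0}$ and $\beta=\exp(-\E f\log f)$. For the symmetric unit variance law on $\{0,\pm\beta^{-1/2}\}$, the unique minimizer of $\kappa_q$ is $q_0$.
\end{theorem}

\begin{proof}
The equation $\phi_q(c^*)=0$ says that $V=G-x_{c^*}$ satisfies the optimality condition of the convex problem
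\begin{equation}\label{eq:var}
\delta_q=\min_V\ \e(1+\gamma^2\|V\|_{\bar q}^2)+(1-\e)\|G-V\|_2^2,
\end{equation}
whose value at that point is the level $\delta_q$. Restricting $V$ to multiples of $G$ gives the upper bound in~\eqref{eq:kappa}. Testing $V$ against $G^{(\bar q-1)}$ gives
\[
\|V\|_{\bar q}\ge\|G\|_{\bar q}\big(1-\vartheta_q^{1/2}\|G-V\|_2\big)_+.
\]
Minimizing over $\|G-V\|_2$ gives the lower bound. Part (a) follows.

The smooth function $\vartheta_q$ is at least one and equals one at $q=2$. So the two bounds agree to first order there. Differentiating $\kappa_q$ gives (b).

In (c), put $t=1/\bar q$. Then
\[
\log\kappa_q=(1-2t)\log\beta+2\log\|G\|_{1/t}.
\]
This is strictly convex in $t$ by H\"older's inequality. Its derivative at $1/\bar q_0$ is $-2\log\beta-2\E f\log f=0$.
\end{proof}

We have $\E G^2\log|G|\approx0.365$. The corresponding value is about $0.216$ for the centered uniform law and $0.576$ for the Laplace law. At every sparsity level, some $q>2$ beats $q=2$ for the first law, and some $q<2$ does so for the second.

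Next, we compare the exponents with the optimal norm.

\begin{theorem}\label{th:compare}
Let $\nu$ be as in Section~\ref{s:best}, and let $1<q<\infty$. Then $\delta_q\ge\delta_*$, with equality if and only if $q=2$ and $\nu$ is Gaussian.

If $\nu$ is atomless, then~\eqref{eq:sandwich} holds. Its lower bound is attained whenever $\e\rho T_\nu$ is $1$-Lipschitz, where $T_\nu$ is the nondecreasing map with $T_\nu(G)\sim\nu$.
\end{theorem}

\begin{proof}
Write $U=U_{a^*}$ and $V=V_{b^*}$. Let $\tilde U$ be a function of $\xi$ with the sign of $\xi$, and let $\tilde V(G)$ satisfy $S_\xi(\tilde V)\le\E\xi\tilde U$. Then
\[
\e\,\E(G-U)\tilde U+(1-\e)\E(G-V)\tilde V\le-\e a^*\E\xi\tilde U+(1-\e)b^*S_\xi(\tilde V)\le0.
\]
Expanding the squares and using~\eqref{eq:balance}, we obtain
\begin{equation}\label{eq:pyth}
\e\|G-\tilde U\|_2^2+(1-\e)\|G-\tilde V\|_2^2\ge\delta_*+\e\|U-\tilde U\|_2^2.
\end{equation}
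The pairs $(t\rho\xi,tG)$, $t>0$, give the upper bound in~\eqref{eq:sandwich}, for every $\beta$.

If $\beta=1$, then $a^*=S_\xi(V)\ge\rho-\|G-V\|_2$. Hence
\[
\delta_*=\e+\e(a^*)^2+(1-\e)\|G-V\|_2^2\ge\e+\e(1-\e)\rho^2.
\]
If $\e\rho T_\nu$ is $1$-Lipschitz, then $\tilde V=G-\e\rho T_\nu(G)$ is odd and nondecreasing, so $S_\xi(\tilde V)=(1-\e)\rho$. With $\tilde U=(1-\e)\rho\xi$, inequality~\eqref{eq:pyth} shows that the lower bound is attained.

Finally, the pair $(\tau_{c^*}u(\xi),G-x_{c^*})$ is admissible by H\"older's inequality. So $\delta_q\ge\delta_*$, and equality forces $U=\tau_{c^*}u(\xi)$. This is impossible if $\beta<1$, since then $r>0$. If $\beta=1$, it forces $q=2$. The upper bound in~\eqref{eq:sandwich} is below $\delta_2$ unless $\rho=1$, that is, unless $\nu$ is Gaussian. In that case both bounds equal $\delta_2$.
\end{proof}

\begin{remark}
For the centered uniform law, $\rho^2=3/\pi$, and
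\[
\delta_*=\e+\frac3\pi\,\e(1-\e)\qquad\text{for }\e\le\frac{\pi}{3\sqrt2}.
\]
Here $q=2$ uses less than $2.4\%$ more measurements than the best norm. In contrast, for atomless laws with $\rho\to0$, the threshold $\delta_*$ tends to $\e$, which is the cost of recovery when the support is known.
\end{remark}

\subsection{Non-Centered Distributions}\label{ss:mean}

We now drop symmetry. Put $\mu_q=|\E u(\xi)|$ and
\[
\psi(\e,\mu)=\min_{\tau\ge0}\ \e(1+\mu^2\tau^2)+(1-\e)\E(|G|-\tau)_+^2.
\]
For fixed $\mu>0$, Gaussian tail estimates give $\psi(\e,\mu)\sim2\mu^2\e\log(1/\e)$ as $\e\to0$.

\begin{theorem}\label{th:mean}
Let $1<q<\infty$, $\mu_q>0$ and $k\to\infty$. The norm $\ell_q$ fails w.h.p.\ if $\delta<\psi(\e,\mu_q)$. For each $\theta\in(0,1)$ and all sufficiently small $\e$, it succeeds w.h.p.\ if $\delta>\psi(\e,\mu_q/\theta)$.
\end{theorem}

\begin{proof}
We may assume $\E u(\xi)>0$. Given $\mu>0$, the minimizing $\tau$ satisfies $\e\mu^2\tau=(1-\e)\E(|G|-\tau)_+$. So, for a random sign $\xi_0$, the pair $(\mu\tau\xi_0,[G]_\tau)$ is balanced, with level $\psi(\e,\mu)$.

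Multiply the first $s$ columns of $A$ by independent signs. The resulting matrix is Gaussian and independent of the signs. Apply Lemma~\ref{le:split} to it, with these signs as a one-column signal, and then undo the sign change. We obtain vectors $y,z$ with $y_j=\mu\tau$ for $j\le s$, and $y_j=[z_j]_\tau$ for $j>s$.

If $\delta<\psi(\e,\mu_q)$, choose $\mu<\mu_q$ with $\delta<\psi(\e,\mu)$. Correct $z-y$ to $h\in\ker A$ by Lemma~\ref{le:kashin}(b), and let all columns of $H$ equal $h$. Since $\langle\hat u^j,\mathbf 1\rangle\to\mu_q$, Lemma~\ref{le:split}(iii) gives
\[
D(H)\le\e\mu\tau(\mu-\mu_q)+K\eta+o_P(1),
\]
which is negative w.h.p.\ for small $\eta$.

For success, take $\mu=\mu_q/\theta$. The vector $\theta y/\tau$ equals $\mu_q$ on the first $s$ coordinates and is at most $\theta$ in size elsewhere. Put $t=3\|G\|_{\bar q}/(1-\theta)$. For small $\e$, the pair $(t(u(\xi)-\mu_q),vG)$ is balanced for some $v=1-O(\e)$. Its level is $O(\e)$, which is below $\delta$. Let $Y$ be its matrix from Lemma~\ref{le:split}, or $Y=0$ if $\xi$ is constant. The matrix $(\theta/\tau)y\mathbf 1^{\rm T}+Y/t$ equals $u(X_{jl})$ in the first $s$ rows, and most other rows have $\|\cdot\|_{\bar q}\le(1+\theta)/2$. We conclude as in Theorem~\ref{th:lq}.
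\end{proof}

Thus a nonzero $\mu_q$ costs a factor of order $\log(1/\e)$, and in the sparse limit the exponents are ranked by $\mu_q$. For the uniform law on $[0,1]$, we have $\mu_q=(q+1)^{1-1/q}/q$, whose minimum is about $0.836$, at $q\approx3.92$.

The simulations of~\cite{LY} have $\e=1/4$ and $\delta=1/2$. Here $\delta_2=7/16$ for Gaussian entries, while numerically $\psi(1/4,0.83)\approx0.53$. At these ratios, $q=2$ recovers Gaussian rows in the limit, and no $q\in(1,\infty)$ recovers uniform rows. This agrees with their observation that the uniform case is harder. Their preference for $q=1.5$ in that case concerns the error below the threshold, which our results do not describe.

\section{Conclusion}

We have determined the smallest measurement ratio at which any mixed norm recovers a jointly sparse matrix with many channels and a given symmetric entry distribution. The maximum of two sorted $\ell_1$ norms attains this ratio. For atomless laws, the gain over the group Lasso is governed by the Wasserstein distance to the Gaussian. Within the $\ell_1/\ell_q$ family, the best exponent does depend on the distribution, and it can be found by comparing the explicit thresholds $\delta_q$.

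The results concern exact recovery with independent entries. The optimal norm remains to be found for a fixed number of channels, for laws that are asymmetric or have nonzero atoms, and for the estimation error under noise.

\begin{thebibliography}{99}\small
\bibitem{ALMT} D. Amelunxen, M. Lotz, M. McCoy, and J. Tropp. Living on the edge: Phase transitions in convex programs with random data. \emph{Inf. Inference}, 2014.
\bibitem{BM} M. Bayati and A. Montanari. The LASSO risk for Gaussian matrices. \emph{IEEE Trans. Inf. Theory}, 2012.
\bibitem{BS} C. Bennett and R. Sharpley. \emph{Interpolation of Operators}. Academic Press, 1988.
\bibitem{BMN} R. Berthier, A. Montanari, and P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. \emph{Inf. Inference}, 2020.
\bibitem{SLOPE} M. Bogdan, E. van den Berg, C. Sabatti, W. Su, and E. Cand\`es. SLOPE: Adaptive variable selection via convex optimization. \emph{Ann. Appl. Stat.}, 2015.
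\bibitem{Bo} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 2014.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CM} M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.}, 2022.
\bibitem{CGMT} A convex Gaussian min-max theorem for matrix variables. arXiv:2612.44434.
\bibitem{DD} A. Dey and D. Donoho. Optimal vector compressed sensing using James Stein shrinkage. arXiv:2505.00326.
\bibitem{DJM} D. Donoho, I. Johnstone, and A. Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. \emph{IEEE Trans. Inf. Theory}, 2013.
\bibitem{ER} Y. Eldar and H. Rauhut. Average case analysis of multichannel sparse recovery using convex relaxation. \emph{IEEE Trans. Inf. Theory}, 2010.
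\bibitem{HL} H. Hu and Y. M. Lu. SLOPE for sparse linear regression: Asymptotics and optimal regularization. \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem{Ka} B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR}, 1977.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LZ} H. Liu and J. Zhang. On the $\ell_1$-$\ell_q$ regularized regression. arXiv:0802.1517.
\bibitem{LY} J. Liu and J. Ye. Efficient $\ell_1/\ell_q$ norm regularization. arXiv:1009.4766.
\bibitem{MP} J. Ma and L. Ping. Orthogonal AMP. \emph{IEEE Access}, 2017.
\bibitem{Me} E. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{NW} S. Negahban and M. Wainwright. Simultaneous support recovery in high dimensions: Benefits and perils of block $\ell_1/\ell_\infty$-regularization. \emph{IEEE Trans. Inf. Theory}, 2011.
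\bibitem{OWJ} G. Obozinski, M. Wainwright, and M. Jordan. Support union recovery in high-dimensional multivariate regression. \emph{Ann. Statist.}, 2011.
\bibitem{RSF} S. Rangan, P. Schniter, and A. Fletcher. Vector approximate message passing. \emph{IEEE Trans. Inf. Theory}, 2019.
\bibitem{TGV} Y. Traonmilin, R. Gribonval, and S. Vaiter. A theory of optimal convex regularization for low-dimensional recovery. \emph{Inf. Inference}, 2024.
\bibitem{VR} J. Vogt and V. Roth. A complete analysis of the $\ell_{1,p}$ group-Lasso. \emph{ICML}, 2012.
\bibitem{WLY} J. Wang, J. Liu, and J. Ye. Efficient mixed-norm regularization: Algorithms and safe screening methods. arXiv:1307.4156.
\end{thebibliography}

\end{document}
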